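# The Exact Number of Variables for Rewriting Acyclic Epistemic Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled query evaluation over DL-Lite$_R$ ontologies is known to be first-order rewritable when the policy is an acyclic set of epistemic dependencies. We determine how many variables a rewriting of skeptical entailment needs. Consider unions of $m$ conjunctive queries and policies of depth $d$, with $md\ge2$ and at most $k\ge2$ atoms in every conjunctive query of either. The worst case is exactly $2m(k-1)d$ variables. The lower bound is unconditional, uses the empty TBox, and also holds for infinitary logic with counting. If the head of a dependency may be a union of $b$ queries, rewritability survives and the exact value becomes $2m(k-1)(1+b+\dots+b^{d-1})$. For $b=2$, a policy with $O(n)$ atoms already forces $2^n$ variables, and hence rewritings of exponential size. Up to a factor $1-O(\log k/k)$, the exact value is also the worst-case exponent of the size of $\mathrm{AC}^0$ circuits for the problem.

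## 1 Introduction

In Controlled Query Evaluation (CQE), a system answers queries over an ontology while withholding what a data protection policy forbids it to reveal. Cima et al. [2024] write such policies as *epistemic dependencies* (EDs), in which an operator $K$ refers to what the user gets to know. For instance,

$$\delta_1=\forall x,y\,\big(K\,\mathsf{diagnosis}(x,y)\to K\,\mathsf{Consent}(x)\big)$$

allows a diagnosis to be released only together with the patient's consent. A *censor* is a set of true conjunctive statements whose disclosure complies with the policy. A query is *SC-entailed* if it follows from every maximal censor, and *IC-entailed* if it follows from their intersection.

Their main positive result concerns DL-Lite$_R$ ontologies and *acyclic* policies. Both forms of entailment are then first-order rewritable, and thus in $\mathrm{AC}^0$ in data complexity. The rewriting looks for a *clash*, a piece of disclosable information that prevents the query from being disclosed. They show that clashes with $m\cdot k^h$ atoms suffice, for a query with $m$ disjuncts and a policy of $h$ EDs with at most $k$ atoms in each body and head.

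Membership in $\mathrm{AC}^0$ does not say how large a rewriting must be, or how costly it is to evaluate. The number of variables bears on both questions: it is a lower bound on size, and it controls the arity of the intermediate tables. We determine its worst case exactly.

We also ask how far the policy language can be extended. Data can often be released on one of several legal grounds, as in

$$\delta_2=\forall x,y\,\big(K\,\mathsf{diagnosis}(x,y)\to K(\mathsf{Consent}(x)\lor\exists z\,\mathsf{courtOrder}(z,x))\big).$$

Such disjunctive heads turn out to preserve rewritability, but at an exponential cost.

We know of no earlier lower bound on the variables or the size of rewritings for acyclic EDs. Later work on EDs studies other semantics, notably censors made of ground atoms [Marconi et al., 2025; 2026]. Without a policy, the size of DL-Lite$_R$ rewritings has been studied in depth [Kikot et al., 2012; Bienvenu et al., 2018]. The bounds obtained there for unrestricted first-order rewritings are conditional, and polynomial rewritings exist given equality and two constants [Gottlob and Schwentick, 2012]. Our bounds are unconditional and allow both.

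The closest ideas for our upper bound come from database repairs. Staworko and Chomicki [2010] follow acyclic full dependencies to explain why a fact is missing from a repair. Marconi and Rosati [2024] place repair checking for acyclic disjunctive dependencies in $\mathrm{AC}^0$. Our lower bounds encode clique problems in policies, and then use the construction of Cai, Fürer and Immerman [1992] and the circuit bounds of Rossman [2008] and Amano [2010].

To state the results, let $k\ge 2$ also bound the length of the query's disjuncts. Let $d\le h$ be the depth of the policy and $b$ the number of disjuncts allowed in a head, so that $b=1$ is the original framework. Assume $md\ge2$, and put

$$\ell=m(k-1)(1+b+\dots+b^{d-1}).$$

- Clashes with $\ell$ atoms suffice, and SC-entailment has a first-order rewriting with $2\ell$ variables (Section 4).
- Both bounds are attained. The second cannot be lowered even with counting quantifiers and infinite disjunctions (Section 5.1).
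- For $b=2$, a policy of $n+2$ short EDs and an atomic query require $2^n$ variables (Section 5.2).
- On ABoxes with $N$ terms, constant-depth circuits of size $O(N^{2\ell})$ suffice, and size $N^{2\ell(1-O(\log k/k))}$ can be necessary (Section 5.3).

Table 1 collects the exact values. Proofs that are only sketched in the text appear in full in the appendix.

| Heads | Clash length, previous bound | Clash length | Variables, SC | Variables, IC |
|---|---|---|---|---|
| $b=1$ | $\le m k^h$ | $m(k-1)d$ | $2m(k-1)d$ | $2(k-1)d$ |
| $b\ge2$ | none | $m(k-1)\frac{b^d-1}{b-1}$ | $2m(k-1)\frac{b^d-1}{b-1}$ | $2(k-1)\frac{b^d-1}{b-1}$ |

*Table 1: Exact worst-case values for acyclic policies, for $k\ge 2$ and $d\ge2$.*

## 2 Preliminaries

Predicates are unary (*concepts*) or binary (*roles*). A *term* is a constant or a labeled null, and there are countably infinitely many of each. An *ABox* is a finite set of atoms over terms, with nulls read as existentially quantified. As in [Cima et al., 2024], entailment refers to interpretations whose domain is the set of constants, each denoting itself.

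A DL-Lite$_R$ *TBox* $\mathcal T$ is a finite set of inclusions and disjointness axioms, either between concepts of the forms $A$, $\exists R$, $\exists R^-$ or between roles of the forms $R$, $R^-$. All our TBoxes are of this kind. A predicate *reaches* another if they are equal or are linked by a sequence of inclusions of $\mathcal T$, each read from left to right.

A *conjunctive query* (CQ) is a non-empty conjunction of atoms over constants and variables, with some variables existentially quantified. A *BCQ* is a CQ without free variables. A *BUCQ* is a finite disjunction of BCQs, and the empty disjunction is $\bot$. We view a set of BCQs as a set of atoms by turning variables into nulls, with different nulls for different members. Conversely, a finite non-empty set of atoms is read as a BCQ.

The following facts are standard consequences of the canonical model and the algorithm PerfectRef [Calvanese et al., 2007].

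**Proposition 1.** *Let $\mathcal B$ be a possibly infinite set of atoms that has finitely many constants and is consistent with $\mathcal T$.*

*(a) $\mathcal T\cup\mathcal B$ entails a BUCQ iff it entails one of its disjuncts.*

*(b) If $\mathcal T\cup\mathcal B$ entails a BCQ $p$ with $r$ atoms, then so does $\mathcal T\cup\mathcal B'$ for some non-empty $\mathcal B'\subseteq\mathcal B$ with at most $r$ atoms, such that every constant of $p$ occurs in $\mathcal B'$ and every predicate of $\mathcal B'$ reaches a predicate of $p$.*

Rewritings are evaluated in the structure $\mathcal I_{\mathcal A}$ associated with an ABox $\mathcal A$. Its domain is the set of all terms, its true atoms are those of $\mathcal A$, and an extra concept $\mathit{Ind}$ holds exactly of the constants.

Sentences may use equality and finitely many constants. Their *number of variables* is the number of distinct variable symbols, each of which may be quantified repeatedly. The logic $C^r_{\infty\omega}$ extends first-order logic with $r$ variables by the quantifiers $\exists^{\ge i}$ and by infinite conjunctions and disjunctions.

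## 3 Framework

This section recalls the framework of Cima et al. [2024], extended with disjunctive heads, and introduces our parameters.

**Epistemic dependencies.** A *policy* is a finite set of sentences of the following kind.

**Definition 1.** An *ED* has the form

$$\forall\vec x\,\big(K\beta(\vec x)\to K(\eta_1(\vec x)\lor\dots\lor\eta_t(\vec x))\big),\qquad t\ge0,$$

where the body $\beta$ and the head disjuncts $\eta_j$ are CQs, and every variable of $\vec x$ occurs in $\beta$. A theory *satisfies* the ED if, for every tuple $\vec c$ of constants for which it entails $\beta(\vec c)$, it also entails $\bigvee_j\eta_j(\vec c)$.

The EDs of Cima et al. are those with $t\le1$. From now on we omit the universal quantifiers.

**Censors and entailment.** An *instance* is a triple $\mathcal E=\langle\mathcal T,\mathcal A,\mathcal P\rangle$ consisting of a TBox, an ABox consistent with it, and a policy. We write $\mathit{Cons}$ for the set of BCQs entailed by $\mathcal T\cup\mathcal A$.

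**Definition 2.** A *censor* is a set $\mathcal C\subseteq\mathit{Cons}$ such that $\mathcal T\cup\mathcal C$ satisfies $\mathcal P$. It is *optimal* if it is maximal under inclusion. For a BUCQ $q$, we write $\mathcal E\models_{\rm SC}q$ if $\mathcal T\cup\mathcal C\models q$ for every optimal censor $\mathcal C$. We write $\mathcal E\models_{\rm IC}q$ if $q$ follows from $\mathcal T$ and the intersection of the optimal censors.

We use the next proposition without further mention.

**Proposition 2.** *Optimal censors exist, and every censor is contained in one. An optimal censor contains every BCQ that it entails together with $\mathcal T$. Moreover, $\mathcal E\not\models_{\rm SC}q$ iff some optimal censor contains no disjunct of $q$, and $\mathcal E\models_{\rm IC}q$ iff some disjunct of $q$ is SC-entailed.*

*Proof.* By Proposition 1(b), the empty set and the union of any chain of censors are censors, so Zorn's lemma applies. Adding an entailed BCQ to a censor gives a censor. The last sentence now follows from Proposition 1(a). ∎

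A set of BCQs is *safe* if it is contained in a censor. A *clash* for $q=q_1\lor\dots\lor q_m$ is a finite safe set $\mathcal S$ such that no $\mathcal S\cup\{q_i\}$ is safe. Its *length* is its total number of atoms. Conjoining its members gives a clash in the sense of Cima et al.

**Example 1.** Let the TBox be empty, and let the policy consist of $\delta_2$ and

$$K(\mathsf{Consent}(x)\land\mathsf{Minor}(x))\to K\bot,$$
$$K\,\exists z\,(\mathsf{courtOrder}(z,x)\land\mathsf{Witness}(x))\to K\bot.$$

The ABox consists of $\mathsf{diagnosis}(a,\mathsf{flu})$, $\mathsf{Consent}(a)$, $\mathsf{Minor}(a)$, $\mathsf{courtOrder}(c,a)$ and $\mathsf{Witness}(a)$. Then $\{\mathsf{Minor}(a),\mathsf{Witness}(a)\}$ is a clash for $\mathsf{diagnosis}(a,\mathsf{flu})$. Neither atom suffices alone, because each rules out only one disjunct of $\delta_2$. ▪

**Acyclicity and parameters.** A CQ *feeds* an ED if one of its predicates reaches a predicate in the body of the ED. An ED feeds another if one of its head disjuncts does. A *chain* is a sequence of EDs of the policy, each feeding the next.

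A policy is *acyclic* if no chain repeats an ED. Its *depth* is then the largest number of EDs in a chain. Without disjunction, this notion of acyclicity is equivalent to Definition 8 of Cima et al.

**Definition 3.** For $m,d,b\ge1$ and $k\ge2$, the class $\mathrm{Spec}(m,k,d,b)$ consists of the *specifications* $\sigma=(\mathcal T,\mathcal P,q)$ such that:

- $q$ is a BUCQ with at most $m$ disjuncts;
- every CQ in $\mathcal P$ or $q$ has at most $k$ atoms;
- $\mathcal P$ is acyclic for $\mathcal T$ and has depth at most $d$;
- every head has at most $b$ disjuncts.

An *SC-rewriting* of $\sigma$ is a sentence $\varphi$ such that, for every ABox $\mathcal A$ consistent with $\mathcal T$, we have $\mathcal I_{\mathcal A}\models\varphi$ iff $\langle\mathcal T,\mathcal A,\mathcal P\rangle\models_{\rm SC}q$. IC-rewritings are defined likewise.

Throughout, $\ell=m(k-1)(1+b+\dots+b^{d-1})$. If $md\ge2$, then $\ell\ge2(k-1)\ge k$.

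## 4 Upper bounds

Fix $\sigma\in\mathrm{Spec}(m,k,d,b)$. A BCQ is *short* if it has at most $k$ atoms and uses only predicates of $\sigma$.

The bound $m\cdot k^h$ in Lemma 7 of Cima et al. comes from unfolding a violation backwards through all of its premises. We go forwards from the query instead. At each step, an optimal censor already contains all premises but one, so only disjunction causes branching.

**Lemma 1.** *$\mathcal E\not\models_{\rm SC}q$ iff $q$ has a clash. In that case it has a clash of length at most $\ell$ whose members are short.*

*Proof.* An optimal censor containing a clash contains no disjunct of $q$.

Conversely, let $\mathcal C$ be an optimal censor containing no disjunct of $q$. The *rank* of a BCQ is the largest number of EDs in a chain whose first ED it feeds, or $0$ if it feeds none. Ranks are at most $d$. Let $f(0)=0$ and $f(r)=k-1+b\,f(r-1)$, so that $m\,f(d)=\ell$. We prove the following by induction on $r$.

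> For every BCQ $p\notin\mathcal C$ of rank at most $r$, there is a set $\mathcal S_p\subseteq\mathcal C$ of short BCQs, with at most $f(r)$ atoms in total, such that $\mathcal S_p\cup\{p\}$ is not safe.

If $p\notin\mathit{Cons}$, take $\mathcal S_p=\emptyset$. Otherwise, by optimality, $\mathcal T\cup\mathcal C\cup\{p\}$ violates a ground instance $K\beta\to K\bigvee_j\eta_j$ of some $\delta\in\mathcal P$. That is, it entails $\beta$ but not the head. Hence no $\eta_j$ is in $\mathcal C$. Also $\mathcal T\cup\mathcal C\not\models\beta$, because $\mathcal C$ is a censor.

Apply Proposition 1(b) to $\beta$ and the atoms of $\mathcal C\cup\{p\}$. It gives at most $k$ atoms, and at least one of them comes from $p$. Therefore $p$ feeds $\delta$. It follows that $r\ge1$ and that every $\eta_j$ has rank at most $r-1$.

The atoms that come from $\mathcal C$ form a short BCQ $s\in\mathcal C$ with at most $k-1$ atoms, and $\mathcal T\cup\{s,p\}\models\beta$. If there are no such atoms, omit $s$. Put

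$$\mathcal S_p=\{s\}\cup\bigcup_j\mathcal S_{\eta_j}.$$

This set has at most $f(r)$ atoms. An optimal censor containing $\mathcal S_p\cup\{p\}$ would entail $\beta$ together with $\mathcal T$, and so would contain some $\eta_j$. This is impossible, since $\mathcal S_{\eta_j}\cup\{\eta_j\}$ is not safe.

The induction is complete, and $\bigcup_i\mathcal S_{q_i}\subseteq\mathcal C$ is the required clash. ∎

The proof does not use the bound on the length of the disjuncts of $q$. In the original framework it therefore replaces $m\cdot k^h$ by $m(k-1)h$.

We now turn clashes into a rewriting. Let $\Gamma_\sigma$ be the set of constants of $\sigma$, with an arbitrary constant added if there is none. A *view* is a CQ over the predicates of $\sigma$ and the constants $\Gamma_\sigma$, with at most $k$ atoms and at most $k$ free variables. The *type* of a tuple $\vec c$ of constants in an ABox records:

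- which entries are equal to each other or to which members of $\Gamma_\sigma$;
- which views, applied to which entries of $\vec c$, belong to $\mathit{Cons}$.

There are finitely many types of $2\ell$-tuples. Each condition in a type concerns at most $k$ entries.

**Lemma 2.** *There is a set $\Theta$ of types, depending only on $\sigma$, such that $\mathcal E\not\models_{\rm SC}q$ iff some $2\ell$-tuple of constants has its type in $\Theta$. If such a tuple exists, its entries can be taken from $\mathcal A$ and $\Gamma_\sigma$.*

*Proof (sketch).* A clash of length $\ell$ has at most $2\ell$ constants. EDs introduce no new constants outside $\Gamma_\sigma$, so the type of these constants determines whether it is a clash. ∎

**Theorem 1.** *If $md\ge2$, every $\sigma\in\mathrm{Spec}(m,k,d,b)$ has a first-order SC-rewriting with $2\ell$ variables. If $d\ge2$, it has a first-order IC-rewriting with $2\ell/m$ variables.*

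*Proof (sketch).* The SC-rewriting says that no $2\ell$-tuple has its type in $\Theta$. Each view is checked with $2k\le2\ell$ variables, reusing those of the tuple. For IC-entailment, each disjunct is rewritten separately. ∎

In particular, the $\mathrm{AC}^0$ upper bound extends to acyclic policies with disjunctive heads. The next example shows why types must record equalities.

**Example 2.** Take the empty TBox, the ABox $\{A(a),B(a),Q(o)\}$, and the EDs

$$K(A(x)\land B(x))\to K\bot,\qquad K(A(x)\land B(y)\land Q(o))\to K\bot.$$

No censor entails both $A(a)$ and $B(a)$, so $Q(o)$ is SC-entailed. The sentence in Definition 9 of Cima et al. is nevertheless false here. It analyzes the candidate clash $A(x)\land B(y)$ with $x$ and $y$ distinct, and then allows $x=y=a$. That sentence thus needs additional inequalities. Their rewritability theorem remains true, and our proofs do not use the sentence. ▪

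## 5 Lower bounds

We build a policy under which a censor can exclude the query only by selecting $2\ell$ constants that pass prescribed tests.

Take a forest of $m$ complete $b$-ary trees with $d$ levels each. For $b=1$ these are paths. Partition $\{1,\dots,\ell\}$ into sets $J_v$ of size $k-1$, one for each node $v$. We use concepts $P_v$, roles $R_1,\dots,R_\ell$ and a constant $o$. The TBox is empty, and the query is $q=\bigvee_{v\text{ root}}P_v(o)$. Each node $v$ contributes the ED

$$\delta_v:\quad K\Big(P_v(o)\land\bigwedge_{j\in J_v}R_j(x_{2j-1},x_{2j})\Big)\to K\bigvee_{w\text{ child of }v}P_w(o).$$

At a leaf, the head is $\bot$.

A *test* is a CQ $\pi$ with at most $k$ atoms that uses no $P_v$ or $R_j$, and has between $1$ and $k$ free variables, all among $x_1,\dots,x_{2\ell}$. It contributes the ED

$$K\bigwedge_{j\in J_\pi}R_j(x_{2j-1},x_{2j})\to K\pi,\qquad J_\pi=\{\lceil i/2\rceil : x_i\text{ is free in }\pi\}.$$

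For a finite set $\Pi$ of tests, let $\sigma_\Pi$ be the resulting specification. An ED feeds another only when they are $\delta_v$ and $\delta_w$ with $w$ a child of $v$. Hence $\sigma_\Pi\in\mathrm{Spec}(m,k,d,b)$.

Given finite sets $V_1,\dots,V_{2\ell}$ of constants and a finite set $\mathcal B$ of ground atoms over the predicates of the tests, consider the ABox

$$\mathcal A=\mathcal B\cup\{P_v(o): v\text{ a node}\}\cup\{R_j(u,u'): j\le\ell,\ u\in V_{2j-1},\ u'\in V_{2j}\}.$$

**Lemma 3.** *For $\sigma_\Pi$ and this ABox, $q$ is not SC-entailed iff some $\vec c\in V_1\times\dots\times V_{2\ell}$ makes every test true in $\mathcal B$.*

*Proof.* Given $\vec c$, the set $\mathcal B\cup\{R_j(c_{2j-1},c_{2j}):j\le\ell\}$ is a censor. Indeed, it triggers no $\delta_v$, and it triggers the ED of each test only at $\vec c$. Extend it to an optimal censor. By induction from the leaves, $\delta_v$ prevents this censor from containing $P_v(o)$, for every node $v$. So $q$ is not SC-entailed.

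Conversely, let $\mathcal C$ be an optimal censor that omits the atoms of all roots. Suppose $P_v(o)\notin\mathcal C$. Then $\mathcal C\cup\{P_v(o)\}$ violates a ground ED whose body is not entailed by $\mathcal C$. This body must mention $P_v$, so the ED is $\delta_v$. Consequently, $\mathcal C$ contains a ground $R_j$-atom for every $j\in J_v$, and it omits $P_w(o)$ for every child $w$.

By induction from the roots, we can choose an atom $R_j(c_{2j-1},c_{2j})\in\mathcal C$ for every $j\le\ell$. The EDs of the tests then force $\mathcal C$, and hence $\mathcal A$, to entail every test at $\vec c$. So the tests hold in $\mathcal B$. ∎

### 5.1 Clash length and number of variables

**Proposition 3.** *For some specification in $\mathrm{Spec}(m,k,d,b)$ and some ABox, clashes exist and all have length at least $\ell$.*

*Proof.* Take no tests and singletons $V_i=\{c_i\}$. Clashes exist by Lemmas 1 and 3. Let $\mathcal S$ be a safe set in which the atom $R_j(c_{2j-1},c_{2j})$ does not occur, where $j\in J_v$. Let $\mathcal C\supseteq\mathcal S$ be an optimal censor.

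Add to $\mathcal S$ all atoms $P_w(o)\in\mathcal C$, and all atoms $P_u(o)$ with $u$ on the path from a root to $v$. The result is a censor. The EDs above $v$ on the path have true heads, $\delta_v$ is not triggered, and the other EDs are satisfied because $\mathcal C$ satisfies them. This censor contains a disjunct of $q$, so $\mathcal S$ is not a clash. ∎

For variables we use a standard variant of the construction of Cai, Fürer and Immerman [1992], proved in the appendix. A clique in a graph with vertex classes $V_1,\dots,V_s$ is *transversal* if it has one vertex in each class. We regard vertices as constants, and write $E(G)$ for the set of atoms $E(u,u')$ with $u,u'$ adjacent in $G$.

**Lemma 4.** *For every $s\ge2$ there are graphs $G_0,G_1$ with the same disjoint vertex classes $V_1,\dots,V_s$ such that:*

*(a) $G_0$ has a transversal clique and $G_1$ has none.*

*(b) Let $\mathcal D$ be an ABox invariant under every permutation that maps each $V_i$ to itself and fixes all other terms. Then $\mathcal I_{\mathcal D\cup E(G_0)}$ and $\mathcal I_{\mathcal D\cup E(G_1)}$ agree on every sentence of $C^{s-1}_{\infty\omega}$ that mentions no vertex as a constant.*

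Combining Lemmas 3 and 4 gives the main result.

**Theorem 2.** *Let $md\ge2$. Some specification in $\mathrm{Spec}(m,k,d,b)$, with empty TBox and no existential quantifiers, has no SC-rewriting in $C^{2\ell-1}_{\infty\omega}$. Hence first-order SC-rewritings for this class need exactly $2\ell$ variables in the worst case. If $d\ge2$, the worst case for IC-rewritings is exactly $2\ell/m$.*

*Proof.* Let $s=2\ell$ and $\Pi=\{E(x_i,x_j):1\le i<j\le s\}$. Suppose that $\varphi\in C^{s-1}_{\infty\omega}$ is an SC-rewriting of $\sigma_\Pi$. Name the vertices of $G_0$ and $G_1$ by constants other than $o$ that do not occur in $\varphi$.

Form the ABoxes of Lemma 3 for $\mathcal B=E(G_0)$ and $\mathcal B=E(G_1)$. By Lemma 4(a), $q$ is SC-entailed for the second and not for the first. Their common atoms over the predicates $P_v$ and $R_j$ are invariant as required in Lemma 4(b). So $\varphi$ does not distinguish them, a contradiction.

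For IC-entailment, use the construction for $m=1$, where the two semantics coincide. Theorem 1 provides the matching upper bounds. ∎

### 5.2 Small policies with exponential rewritings

For $b\ge2$, the policies above have exponentially many EDs. We can avoid this by storing the forest in the data. Let $\mathcal P_n$ consist of the following $n+2$ EDs, where $0\le j<n$:

$$K(P_j(x)\land\mathsf{left}(x,y)\land\mathsf{right}(x,z))\to K(P_{j+1}(y)\lor P_{j+1}(z)),$$
$$K(P_n(x)\land\mathsf{pick}(x,y))\to K\bot,$$
$$K(\mathsf{pick}(x,y)\land\mathsf{pick}(x',y'))\to K\,E(y,y').$$

Let $\sigma_{m,n}=(\emptyset,\mathcal P_n,P_0(r_1)\lor\dots\lor P_0(r_m))$, for distinct constants $r_i$.

**Theorem 3.** *Let $s=m2^n\ge2$. Then $\sigma_{m,n}$ has a first-order SC-rewriting with fewer than $8s$ variables, and has no SC-rewriting in $C^{s-1}_{\infty\omega}$.*

*Proof.* We have $\sigma_{m,n}\in\mathrm{Spec}(m,3,n+1,2)$, so Theorem 1 gives $4m(2^{n+1}-1)<8s$ variables.

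For the lower bound, let $G$ be a graph with disjoint classes $V_1,\dots,V_s$. Take $m$ disjoint complete binary trees of height $n$, with roots $r_1,\dots,r_m$ and leaves $w_1,\dots,w_s$. Their nodes are constants other than the vertices of $G$. The ABox contains:

- the $\mathsf{left}$ and $\mathsf{right}$ edges of the trees;
- $P_j(v)$ for each node $v$ at distance $j$ from its root;
- $\mathsf{pick}(w_i,u)$ and $E(u,u)$ for all $i\le s$ and $u\in V_i$;
- the atoms $E(G)$.

We claim that the query is not SC-entailed iff $G$ has a transversal clique.

Given such a clique $c_1,\dots,c_s$, the atoms $\mathsf{pick}(w_i,c_i)$ form a censor together with all $\mathsf{left}$-, $\mathsf{right}$- and $E$-atoms. By induction from the leaves, an optimal censor extending it contains no atom $P_j(v)$.

Conversely, let $\mathcal C$ be an optimal censor that omits every $P_0(r_i)$. Suppose that an atom $P_j(v)$ of the ABox is not in $\mathcal C$. Adding it violates a ground ED whose body contains $P_j(v)$ and whose other body atoms are in $\mathcal C$. If $j<n$, the head consists of the atoms of the two children of $v$, so $\mathcal C$ omits both. If $j=n$ and $v=w_i$, then $\mathcal C$ contains some $\mathsf{pick}(w_i,c_i)$.

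By induction from the roots, we obtain $c_i\in V_i$ for every $i$. The last ED forces all atoms $E(c_i,c_{i'})$ to be in the ABox. Since the classes are disjoint, the $c_i$ form a transversal clique. This proves the claim.

The atoms outside $E(G)$ are invariant under permutations of each class. Lemma 4 therefore applies as in the proof of Theorem 2. ∎

For $m=1$, a policy with $O(n)$ atoms and an atomic query thus force every SC- or IC-rewriting to have size at least $2^n$. Recursion does not help, because a stratified Datalog program with $r$ variables per rule can be expressed in $C^{O(r)}_{\infty\omega}$.

For $n=0$, we get a fixed policy of two EDs in the original language that separates the two semantics. SC-entailment of the unions above needs at least $m$ variables, whereas four suffice for IC-entailment.

In Theorems 2 and 3, compliance with the policy depends only on ground atoms. The ground parts of the optimal censors are therefore the maximal subsets of the ABox that satisfy the EDs with $K$ erased. So both lower bounds also hold for consistent query answering over subset repairs.

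### 5.3 Circuit size and running time

We finally consider algorithms that need not come from a rewriting. *Cost* means either time on a random access machine, or the number of wires in a family of constant-depth circuits with unbounded fan-in.

An ABox over $N$ terms is given by one bit for each possible atom over the predicates of $\sigma$ and $\mathit{Ind}$. The constants of $\Gamma_\sigma$ occupy fixed positions. For either notion of cost, define:

- $e(\sigma)$, the infimum of the $e\ge2$ such that SC-entailment for $\sigma$ can be decided at cost $O(N^e)$;
- $e^*$, the supremum of $e(\sigma)$ over $\mathrm{Spec}(m,k,d,b)$;
- $\mathrm{hc}_k(s)$, for $s\ge k$, the infimum of the $e\ge k$ such that $s$-cliques in $k$-uniform hypergraphs with $\nu$ vertices can be detected at cost $O(\nu^e)$.

Here an $s$-clique is a set of $s$ vertices whose $k$-element subsets are all hyperedges.

**Theorem 4.** *Let $md\ge2$. For both notions of cost,*

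$$\frac{\mathrm{hc}_k(2\ell k)}{k}\ \le\ e^*\ \le\ \max\big(2k,\ \mathrm{hc}_k(2\ell)\big)\ \le\ 2\ell.$$

*For fixed $k$, the ratio $e^*/(2\ell)$ tends to $\gamma_k=\inf_{s\ge k}\mathrm{hc}_k(s)/s$ as $\ell\to\infty$.*

*Proof (sketch).* Finding a tuple of a given type is a clique problem in a $k$-uniform hypergraph. Conversely, in Lemma 3 each selected constant can stand for $k$ vertices, and tests can check that any $k$ of the selected vertices form a hyperedge. ∎

For circuits, known lower bounds on cliques give explicit unconditional bounds.

**Theorem 5.** *Let $md\ge2$, and measure cost by constant-depth circuits. Then $\ell/2\le e^*\le2\ell$, and for $k\ge3$,*

$$e^*\ \ge\ 2\ell\Big(1-\frac{\ln k+2}{k-1}\Big).$$

*Moreover, the specifications of Theorem 3 satisfy $e(\sigma_{m,n})\ge m2^n/4$.*

A first-order sentence with $r\ge2$ variables ranging over the $N$ terms yields constant-depth circuits with $O(N^r)$ wires, whatever built-in predicates it uses. The lower bounds of Theorem 5 therefore also apply to the number of variables when order and arithmetic are available.

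For time, Theorem 4 is an equivalence between two problems and gives no unconditional lower bound. It does transfer algorithms. Chan et al. [2026] prove $\mathrm{hc}_3(4)<4$; see also [Fischer, 2026; Alman et al., 2026]. Hence $\gamma_3<1$, and for $k=3$ and large $\ell$, SC-entailment can be decided polynomially faster than by examining all $2\ell$-tuples.

## 6 Conclusions

Table 1 shows how far the rewriting of acyclic epistemic policies can be improved in terms of variables. In the original language, the exponential bound on clashes drops to $m(k-1)d$, and twice that many variables are necessary and sufficient when $md\ge2$. Disjunctive heads keep the problem in $\mathrm{AC}^0$, but the size of rewritings and the exponent of circuits can then grow exponentially with the number of EDs.

These are worst-case bounds, and we do not know whether the least number of variables for a given specification is computable. By Theorem 4, closing the asymptotic gap in Theorem 5 amounts to determining $\gamma_k$ for constant-depth circuits. Finally, we make no claim that the indistinguishability results of Cima et al. extend to disjunctive heads.

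## Appendix

### Auxiliary notions and results

The *bijective $r$-pebble game* is played on two structures with $r$ pairs of pebbles. In each round, Spoiler lifts a pair, Duplicator chooses a bijection between the domains, and Spoiler places the pair on an element and its image. Duplicator wins if the pebbles, together with the constants of the vocabulary, always define a partial isomorphism.

**Proposition 4** [Hella, 1996]. *If Duplicator has a winning strategy in the bijective $r$-pebble game, the two structures satisfy the same sentences of $C^r_{\infty\omega}$.*

This direction of Hella's theorem is an induction on formulas and does not require finite domains.

**Proposition 5.** *Fix $s$, and consider constant-depth circuits whose inputs are graphs or hypergraphs with $\nu$ vertices.*

*(a) [Rossman, 2008] Detecting $s$-cliques in graphs, for $s\ge2$, requires size $\omega(\nu^{s/4})$.*

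*(b) [Amano, 2010] For $s>k>2$, detecting $s$-cliques in $k$-uniform hypergraphs requires size $\Omega\big(\nu^{s(1-(\ln k+2)/(k-1))}\big)$.*

### Proofs of theorems and lemmas

**Proof of Lemma 2.** For a finite set $U\supseteq\Gamma_\sigma$ of constants, let $\mathit{Cons}_U$ be the set of short BCQs in $\mathit{Cons}$ whose constants lie in $U$. We first prove the following.

> $(*)$ A set $\mathcal S$ of short BCQs with constants in $U$ is safe iff there is a set $\mathcal X$ with $\mathcal S\subseteq\mathcal X\subseteq\mathit{Cons}_U$ such that $\mathcal T\cup\mathcal X$ satisfies $\mathcal P$.

Any such $\mathcal X$ is a censor. Conversely, let $\mathcal C\supseteq\mathcal S$ be an optimal censor, and put $\mathcal X=\mathcal C\cap\mathit{Cons}_U$. If $\mathcal T\cup\mathcal X$ entails a ground body $\beta(\vec a)$, then $\vec a$ lies in $U$ by Proposition 1(b). The censor $\mathcal C$ contains a head disjunct $\eta_j(\vec a)$. This BCQ is short and has its constants in $U$, so it belongs to $\mathcal X$. This proves $(*)$.

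Now let $U$ consist of $\Gamma_\sigma$ and the entries of a tuple $\vec c$. A short BCQ is the conjunction of its ground atoms and a possibly empty remainder in which every atom contains a variable. Each ground atom has at most $2\le k$ constants. The remainder has at most one constant per atom, and so at most $k$ in all. If the BCQ has its constants in $U$, each of these parts is therefore a view applied to entries of $\vec c$.

Suppose that $\vec c$ and $\vec c\,'$ have the same type in ABoxes $\mathcal A$ and $\mathcal A'$. The map $c_i\mapsto c'_i$ extends to a permutation of the constants that fixes $\Gamma_\sigma$. By the previous paragraph, it carries $\mathit{Cons}_U$ for $\mathcal A$ onto the corresponding set for $\mathcal A'$. It also preserves satisfaction of $\mathcal P$ and fixes the disjuncts of $q$, which are short. By $(*)$, it maps every clash made of short BCQs over $U$ to a clash for $\mathcal A'$.

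Let $\Theta$ be the set of types of those $2\ell$-tuples, in any ABox consistent with $\mathcal T$, for which such a clash exists. If a tuple has its type in $\Theta$, then a clash exists and $q$ is not SC-entailed.

Conversely, if $q$ is not SC-entailed, Lemma 1 gives a clash of short BCQs with at most $2\ell$ constants. They all occur in $\mathcal A$, by Proposition 1(b). List them, and pad the list with a member of $\Gamma_\sigma$. The resulting tuple has its type in $\Theta$. ∎

**Proof of Theorem 1.** By Lemma 2, an SC-rewriting is

$$\neg\exists x_1\dots x_{2\ell}\Big(\bigwedge_i\mathit{Ind}(x_i)\land\bigvee_{\theta\in\Theta}\varphi_\theta(x_1,\dots,x_{2\ell})\Big),$$

where $\varphi_\theta$ says that the tuple has type $\theta$. We must write $\varphi_\theta$ without further variables.

It first lists the equalities and inequalities of $\theta$. Given these, we need only check views applied to pairwise distinct constants outside $\Gamma_\sigma$. Every other application becomes one of this kind after identifying variables and substituting constants of $\Gamma_\sigma$.

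Let $\pi(\vec a)$ be such an application. Consider the sets $\mathcal B$ of at most $k$ atoms over the predicates of $\sigma$ such that:

- every entry of $\vec a$ occurs in $\mathcal B$, and all other terms are nulls or belong to $\Gamma_\sigma$;
- $\mathcal T\cup\mathcal B$ is consistent and entails $\pi(\vec a)$.

Up to renaming, there are finitely many such sets, and they do not depend on the choice of $\vec a$.

If one of them maps homomorphically into $\mathcal A$, fixing constants, then $\pi(\vec a)\in\mathit{Cons}$. Conversely, if $\pi(\vec a)\in\mathit{Cons}$, take the subset of $\mathcal A$ given by Proposition 1(b). Replace its constants outside $\vec a$ and $\Gamma_\sigma$ by distinct fresh nulls. This only renames elements of the canonical model that $\pi(\vec a)$ does not mention. The result is therefore one of the sets $\mathcal B$, and it maps into $\mathcal A$.

Thus the view is checked by a finite disjunction of CQs. Each has at most $2k\le2\ell$ variables, including the free ones. Its bound variables can be named by those $x_i$ that are not free in it. This proves the first statement.

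For IC-entailment, apply the first statement with $m=1$ to each disjunct of $q$, which is possible because $d\ge2$. The disjunction of the resulting sentences is an IC-rewriting. ∎

**Proof of Lemma 4.** All sums are modulo $2$. Let $V_i$ be the set of pairs $(i,f)$, where $f:\{1,\dots,s\}\setminus\{i\}\to\{0,1\}$ has sum $0$. Define two functions on unordered pairs of distinct indices: $g_0$ is zero everywhere, and $g_1$ is $1$ exactly on $\{1,2\}$. In $G_\epsilon$, the vertices $(i,f)$ and $(j,f')$ are adjacent iff $i\ne j$ and

$$f(j)+f'(i)=g_\epsilon(\{i,j\}).$$

(a) The zero functions form a transversal clique in $G_0$. For a transversal clique in $G_1$, summing the equations of all pairs would give $0=1$.

(b) A *shift* is a family $t=(t_i)_{i\le s}$ with $(i,t_i)\in V_i$. It acts by $(i,f)\mapsto(i,f+t_i)$ and fixes all other terms. It therefore preserves $\mathcal D$, $\mathit{Ind}$, and the constants of the sentence.

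Call $\{i,j\}$ a *defect* of $t$ if $t_i(j)+t_j(i)\ne g_1(\{i,j\})$. As a map from $G_0$ to $G_1$, the shift preserves adjacency and non-adjacency except between the two classes of a defect.

In the game with $s-1$ pairs of pebbles, Duplicator maintains a shift $t$ such that:

- all pebbles are placed according to $t$;
- $t$ has exactly one defect $\{i,j\}$;
- $V_i$ carries no pebble.

These conditions make the position a partial isomorphism. Initially they hold for the zero shift.

After Spoiler lifts a pair, at most $s-2$ classes carry pebbles. So some class $V_{i'}$ with $i'\ne i$ is also free. If $i'\ne j$, Duplicator flips $t_i(j)$ and $t_i(i')$. This keeps the sum of $t_i$ at $0$ and affects no pebble. In either case, the only defect is now $\{i,i'\}$.

Duplicator plays this shift. Wherever Spoiler places the pair, one of $V_i$ and $V_{i'}$ stays free, so the conditions hold again. Proposition 4 completes the proof. ∎

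**Proof of Theorem 4.** *Upper bound.* We use the usual translation of constraints into hyperedges; see [Lincoln et al., 2018]. For each $\theta\in\Theta$, form a $k$-uniform hypergraph whose vertices are the pairs $(i,c)$, with $i\le2\ell$ and $c$ one of the $N$ terms.

A set $\{(i_1,c_1),\dots,(i_k,c_k)\}$ is a hyperedge iff its indices are distinct, its terms are constants, and the assignment $x_{i_r}\mapsto c_r$ satisfies every condition of $\theta$ that concerns only these variables. By the proof of Theorem 1, the hypergraph can be computed at cost $O(N^{2k})$.

The vertices of a $2\ell$-clique have distinct indices, and each condition concerns at most $k$ variables. So the $2\ell$-cliques correspond exactly to the tuples of type $\theta$. Lemma 2 gives $e(\sigma)\le\max(2k,\mathrm{hc}_k(2\ell))$. This is at most $2\ell$, by exhaustive search and because $k\le\ell$.

*Lower bound.* Use roles $H_{a,i}$ for $1\le a,i\le k$. For all sequences of $k$ distinct pairs $(j_1,a_1),\dots,(j_k,a_k)$ in $\{1,\dots,2\ell\}\times\{1,\dots,k\}$, let $\Pi$ contain the test

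$$\exists y\,\bigwedge_{i=1}^kH_{a_i,i}(x_{j_i},y).$$

Given a $k$-uniform hypergraph on a set $W$ of $\nu$ vertices, let every $V_j$ be $W^k$, with tuples regarded as constants. For $u,y\in W^k$, put $H_{a,i}(u,y)$ into $\mathcal B$ iff $y$ lists the $k$ vertices of a hyperedge and $u[a]=y[i]$.

The displayed test holds at $\vec c$ iff $c_{j_1}[a_1],\dots,c_{j_k}[a_k]$ are the vertices of a hyperedge. So all tests hold iff the $2\ell k$ coordinates of $\vec c$ are distinct and form a clique. By Lemma 3, $q$ is not SC-entailed iff such a clique exists.

The ABox has $N=\nu^k+1$ terms and can be written in time $O(N^2)$. Each of its bits is a constant or an input bit. Hence $\mathrm{hc}_k(2\ell k)\le k\,e(\sigma_\Pi)$.

*The limit.* Adding a vertex that forms a hyperedge with every $k-1$ others shows that $\mathrm{hc}_k(s)\le\mathrm{hc}_k(s+1)$.

Grouping vertices, as in [Nešetřil and Poljak, 1985], gives $\mathrm{hc}_k(ts)\le t\,\mathrm{hc}_k(s)$. The new vertices are the $t$-element sets, and $k$ of them form a hyperedge iff they are pairwise disjoint and their union is a clique. This hypergraph is computed at cost $O(\nu^{tk})$, and it has an $s$-clique iff the original has a $ts$-clique.

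Thus $\mathrm{hc}_k(s')\le\lceil s'/s\rceil\,\mathrm{hc}_k(s)$ for all $s,s'\ge k$, and so $\mathrm{hc}_k(s)/s\to\gamma_k$. Dividing the two bounds on $e^*$ by $2\ell$ gives the claim. ∎

**Proof of Theorem 5.** The upper bound is part of Theorem 4. The lower bound for $k\ge3$ follows from Theorem 4 and Proposition 5(b), with $s=2\ell k$.

For $e^*\ge\ell/2$, use the specification of Theorem 2. Given a simple graph $G$ with $\nu$ vertices, let every $V_i$ be its vertex set and let $\mathcal B=E(G)$. By Lemma 3, the query is not SC-entailed iff $G$ has a $2\ell$-clique.

For $\sigma_{m,n}$, take $s=m2^n$ disjoint copies of the vertex set of $G$. Join vertices in different copies when their originals are adjacent. This graph has a transversal clique iff $G$ has an $s$-clique. Encode it by the ABox in the proof of Theorem 3.

In both cases $N=O(\nu)$, and each bit of the ABox is a constant or an edge bit of $G$. Proposition 5(a) gives the stated bounds. ∎
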